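# Influence Estimation with Relative Error in Growing Networks in Subpolynomial Update Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give an index that tracks the influence spread of every vertex of a growing network, within relative error $\epsilon$, under the independent cascade model. The network is an arbitrary directed graph with arbitrary propagation probabilities. It is built by $m$ vertex additions, edge additions and probability increases, which arrive online and do not depend on the random choices of the index. For $1/m\le\epsilon\le1/2$, the expected amortized update time is $\epsilon^{-2}m^{o(1)}$, and the spread of any seed set $S$ is estimated with the same accuracy in expected time $|S|\epsilon^{-2}m^{o(1)}$. The estimates are correct with high probability.

The standard way to obtain this guarantee on $n$ vertices maintains about $n/\epsilon^2$ reverse searches, and one update may touch all of them. Our index instead maintains a tree of partial searches with positive and negative signs. The signs keep the estimator unbiased as the network grows, and the work is charged to the relative growth of the influence spreads.

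## 1. INTRODUCTION

The independent cascade model [9] is the usual description of how a product or an idea spreads through a social network. Its basic quantity is the *influence spread* $\sigma(S)$, the expected number of vertices activated from a seed set $S$. Social networks gain members and links all the time, so one would like to keep $\sigma$ up to date without recomputing it.

Ohsaka, Akiba, Yoshida and Kawarabayashi [11] proposed an index for this purpose, and used it to follow the influence of individual users as a network grows. Their index is fast in experiments. However, they do not bound its update time, which depends on the sizes of the cascades, and they aim only at additive error. An additive error can be far larger than the spread of an ordinary user. This leaves a basic question: can an index be accurate for *every* user, at *every* moment, at a small cost per update on *every* growing network?

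### 1.1 Influence estimation

We answer this question affirmatively.

**Theorem 1.1.** *Fix a constant $c>0$, and let $m$ and $\epsilon\in[1/m,1/2]$ be given. Suppose that a directed independent cascade network is built from the empty graph by $m$ updates, each a vertex addition, an edge addition or a probability increase. Suppose that the updates and queries do not depend on the random choices of the index. There is an index with the following properties, where*
$$\tau=\epsilon^{-2}\,2^{O(\sqrt{\log m\log\log m})}.$$

1. *It processes the updates online in expected total time $m\tau$.*
2. *It stores an estimate of $\sigma(\{v\})$ for every vertex $v$. With probability at least $1-m^{-c}$, all these estimates are within a factor $1\pm\epsilon$ after every update.*
3. *At any time it answers a query for a nonempty set $S$ in expected time $|S|\tau$. The answer is within a factor $1\pm\epsilon$ of $\sigma(S)$ with probability at least $1-m^{-c}$.*

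There is no assumption on degrees, cycles or the depth of cascades. For fixed $\epsilon$, the total time is within a factor $m^{o(1)}$ of the time needed to read the updates.

Some restriction on deletions is necessary under the online matrix-vector conjecture, which rules out subpolynomial update and query time for fully dynamic $s$–$t$ reachability [8]. Give all edges of an $n$-vertex reachability instance probability one, and add edges from $t$ to $3n$ new vertices. Then an estimate of $\sigma(\{s\})$ with $\epsilon=1/3$ decides whether $s$ reaches $t$.

### 1.2 Tracking influential vertices

Since the estimates are explicit, we can keep them sorted and log their changes. This gives the following.

**Corollary 1.2.** *Under the assumptions, update time and success probability of Theorem 1.1, the index also supports two further queries. Given any $k$, it reports in time $O(k+\log m)$ a list of $k$ vertices, each with spread at least $1-2\epsilon$ times the $k$-th largest spread. Given a vertex and a past time, it reports the spread at that time within a factor $1\pm\epsilon$ in time $O(\log m)$.*

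### 1.3 Our solution

A vertex of small influence appears in few reverse searches, so many searches are needed. Each of them pays again for the vertices of large influence. In a static graph one can use *splitting*: cut a search into rounds, each starting at an influential vertex, and repeat only the parts that pass through uninfluential vertices. We call these repetitions *replays*.

Growth creates two obstacles. First, when a new edge extends an old replay, the replay does not know what the other rounds have reached in the meantime. Extending the replays independently therefore counts some vertices twice. Second, many replays may spread into the same large region, which is too expensive.

We remove the bias by pairing each replay with a *shadow* of negative sign. The shadow starts from the actual outcome of the round and grows by the same rule as the replay, so their errors cancel in expectation. We control the cost with *guards*, which are independent auxiliary searches that block both. The main work is to show that the guards block enough to bound the cost, and little enough to keep the variance small.

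Our contributions are as follows.

- We design the signed sketch tree, with its query and update algorithms (Section 4).
- We prove that its estimator is unbiased and that its relative variance is subpolynomial at the appropriate depth (Section 5.1).
- We prove that the cost of a batch of edges is bounded by its size and by the relative increase in influence that it causes (Section 5.2).

Section 2 discusses earlier work, Section 3 gives definitions and a reduction, and Section 6 concludes.

## 2. RELATED WORK

### 2.1 Influence estimation in static networks

Computing $\sigma$ exactly is #P-hard [4]. Averaging simulations can require $\Omega(n/\epsilon^2)$ of them to reach relative error $\epsilon$, even for one vertex [13]. Cohen *et al.* [5] compress a given collection of simulations into an oracle with fast queries. Borgs *et al.* [3] introduced reverse influence sampling (RIS) for influence maximization, a problem now solvable in nearly linear time for every budget [14, 18]. Maximization only needs errors that are small compared with the optimum.

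Feng, Fu and Guo [6] approximate directed two-terminal reliability in time $\tilde O(nm/\epsilon^2)$, even when it is exponentially small. They treat vertices in roughly decreasing order of reliability, restart searches from saved states, and analyze the result by a martingale. This is the closest static work to our replays. Splitting itself is a classical method of rare-event simulation; see RESTART [15].

Our Lemma 5.1 is a lossy directed analogue of an inequality conjectured by Kozma and Nitzan [10], which has since been proved for undirected graphs (see [7]). We use it only as a tool and include a short proof.

### 2.2 Influence estimation in dynamic networks

Ohsaka *et al.* [11] and Yang *et al.* [16] maintain RIS sketches under additions and deletions, with additive error. Yang *et al.* [17] track the top $k$ vertices with relative error, using $\tilde O(n/(\epsilon^2\sigma_k))$ sketches, where $\sigma_k$ is the $k$-th largest spread. They also point out that the sample size in [11] rests on an early claim of [3] that was later corrected.

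Peng [12] maintains a $(1-1/e-\epsilon)$-approximate set of $k$ seeds in a growing network in amortized time $k\cdot\mathrm{poly}(\log n,1/\epsilon)$, and proves conditional hardness when deletions are allowed. The errors of his estimates are proportional to the optimum. To our knowledge, no subpolynomial update time was known for relative error at all vertices.

We also use the logarithmic method of Bentley and Saxe [2] and the ghost vertex of percolation theory (see [1]). Shadows are a form of control variate.

## 3. PRELIMINARIES

### 3.1 Notations

An edge $wv$ has *tail* $w$ and *head* $v$. Parallel edges are allowed, and $d^-(v)$ is the final in-degree of $v$. A set of *coins* declares each edge $e$ *live* with probability $p_e$, and otherwise *dead*, independently. We write $x\rightsquigarrow y$ if there is a path of live edges from $x$ to $y$, and extend this notation to sets. Arithmetic operations and coin tosses take unit time, and $\tilde O$ hides powers of $\log m$.

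### 3.2 Problem definition and the naive method

The influence spread is $\sigma(S)=\mathbb E\,|\{y:S\rightsquigarrow y\}|$ [9].

**Problem 1.** *Under vertex additions, edge additions and probability increases, estimate $\sigma(S)$ within a factor $1\pm\epsilon$ for any queried $S$.*

An RIS sketch is the set of vertices that reach a random target. It meets $S$ with probability $\sigma(S)/n\ge1/n$, so $\tilde O(n/\epsilon^2)$ sketches solve the problem. Each sketch may grow to contain the whole graph, and the amortized update time is $\tilde O(n/\epsilon^2)$.

### 3.3 Reduction to a single root

We transform the updates online as follows.

1. An increase from $p$ to $p'$ becomes a new parallel edge of probability $(p'-p)/(1-p)$.
2. Edges of probability below $\epsilon/(8m^2)$ are discarded. This lowers any spread by at most $\epsilon/8$.
3. Each vertex gets an edge of probability $\gamma=\epsilon/(4m)$ to a new *root* $\rho$.
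4. Each edge becomes a path of $O(\log m)$ edges, all of probability at least $1/2$, with the same product.

Let $q(S)=\Pr[S\rightsquigarrow\rho]$ in the resulting graph. A cascade with $z\le m$ vertices reaches $\rho$ with probability $1-(1-\gamma)^z$, which lies between $(1-\epsilon/8)\gamma z$ and $\gamma z$. Since $\sigma(S)\ge1$,
$$(1-\epsilon/4)\,\sigma(S)\le q(S)/\gamma\le\sigma(S).$$
It therefore suffices to estimate $q$ within a factor $1\pm\epsilon/2$.

From now on we work in the transformed graph. It has at most $N=O(m\log m)$ vertices and edges. Every vertex that has arrived satisfies $q(x)\ge q_{\min}:=1/(32m^5)$, and the others are regarded as isolated. For every edge $wv$,
$$q(w)\ge q(v)/2.\tag{1}$$

### 3.4 Searches with barriers

A *chain* is a sequence $G_0\subseteq G_1\subseteq\dots\subseteq G_L$ of graphs on the same vertices, where $G_0$ has no edges. Its indices are called *stages*, and $q_d$ denotes $q$ in $G_d$.

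A *search* $X$ is a growing vertex set with its own coins. Its *specification* consists of a first stage, an initial set, a set of *spent* edges with heads in the initial set, and *barriers* $B_d$ that increase with $d$. In stage $d$, an edge $wv\in G_d$ is *available* if $v\in X$, $w\notin X\cup B_d$, and $wv$ is neither spent nor already tested. The search tests available edges until none is left. When a tested edge is live, its tail *enters* $X$. Initial vertices do not count as entering, and a vertex stays in $X$ even if it later joins the barrier.

Let $X_d$ be the set after stage $d$. It is the smallest superset of $X_{d-1}$ such that every live unspent edge of $G_d$ with head in $X_d$ has its tail in $X_d\cup B_d$. Hence it does not depend on the order of the tests, and it can only shrink when the barriers are enlarged. Whenever we have a choice among edges, we test the one inserted first.

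## 4. PROPOSED METHOD

We first define one sketch tree on a chain. We then assemble the index from such trees, and describe queries and updates.

### 4.1 Index structure

Let $K\ge4$ be an integer. A *sketch tree of depth $\ell$* is defined from a chain and from *hot sets* $H_{j,d}$, for $0\le j\le\ell$. These increase with both $j$ and $d$, and $H_{0,d}=\{\rho\}$. We call them *valid* if
$$\{x:q_d(x)\ge2K^{-j}\}\subseteq H_{j,d}\subseteq\{x:q_d(x)\ge K^{-j}\}.\tag{2}$$
The definition below does not require validity. All searches in it have independent coins.

**Backgrounds.** Each level $j\ge1$ has two *backgrounds* $C^1,C^2$, shared by the whole level. The set $C^\alpha_d$ consists of the vertices that reach $H_{j,d}$ in $G_d$ under the coins of $C^\alpha$. Thus a background is a search without barrier, to which the hot vertices are added at the start of each stage.

**Rounds.** Level $0$ has one *sketch*. It is the search with first stage $1$, initial set $\{\rho\}$, no spent edges and no barrier. Its sign is $+1$.

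Let $X$ be a sketch of level $j<\ell$, with barriers $B_d$. Write $H_d=H_{j+1,d}$, and call the vertices outside $H_d$ *cold*. The sketch performs each of its stages as in Algorithm 1.

```
Algorithm 1  Stage d of a sketch X
  i ← 0
  loop
     while some available edge has a cold tail, test it     (round i)
     test available edges until one is live; if none is, stop
     i ← i + 1;  u_i ← the hot vertex that has just entered
```

The *piece* $P_0$ is the whole set $X$ at the end of round $0$. For $i\ge1$, the piece $P_i$ consists of $u_i$ and the vertices that enter in round $i$. Put $A_i=P_0\cup\dots\cup P_i$ and $A_{-1}=\emptyset$. Every edge tested in round $i$ has its head in $P_i$.

**Guards, shadows and replays.** Round $i$ of stage $d$ spawns the following searches of level $j+1$. For $\alpha\in\{1,2\}$ and $e\ge d$, write
$$\Gamma^\alpha_{i,e}=C^\alpha_e\cup F^\alpha_{0,e}\cup\dots\cup F^\alpha_{i-1,e},$$
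where the backgrounds are those of level $j+1$, and the $F^\alpha_k$ are the guards of the earlier rounds of this stage of $X$. Note that $\Gamma^\alpha_{i,e}\supseteq H_e\cup A_{i-1}$.

- *Two guards $F^1_i,F^2_i$.* The guard $F^\alpha_i$ has first stage $d+1$ and initial set $P_i$. The edges of $G_d$ into $P_i$ are spent. Its barrier in stage $e$ is $B_e\cup\Gamma^\alpha_{i,e}$.
- *$K$ shadows.* A shadow starts in the same way as a guard. Its barrier in stage $e$ is $B_e\cup\Gamma^1_{i,e}\cup\Gamma^2_{i,e}$.
- *$K$ replays.* A replay has first stage $d$, in which it repeats round $i$ with barrier $B_d\cup H_d\cup A_{i-1}$. For $i\ge1$ it starts from $\{u_i\}$, with no spent edges. For $i=0$ it starts from the set that $X$ had before stage $d$, and the edges spent or tested in $X$ before that stage are spent. In later stages it has the barrier of a shadow.

The shadows and replays are the sketches of level $j+1$. A replay has the sign of $X$, and a shadow has the opposite sign. Guards, and sketches of level $\ell$, spawn nothing.

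A round is *idle* if it tests no edge. In that case its replays and shadows have the same law. The *stored* tree omits them and their descendants. It also omits the guards of a stage in which $X$ tests no edge. The *complete* tree omits nothing.

**The estimator.** For each vertex $x$, the stored tree keeps the counter
$$Y(x)=K^{-\ell}\sum_{X\text{ sketch of level }\ell}\operatorname{sign}(X)\,\mathbf 1[x\text{ has entered }X].$$

### 4.2 Index construction

We may assume that $m$ exceeds a suitable constant. Let $K=2^{\lceil\sqrt{\log m\log\log m}\rceil}$, and let $J$ be the least integer with $2K^{-J}\le q_{\min}$. All our chains have at most $\log_2m+2$ stages. Put
$$\Lambda=K\,(2\log_2m+4)^J=2^{O(\sqrt{\log m\log\log m})}.$$

The index has *groups* $0,\dots,J-1$. Group $\ell$ consists of $\tilde O(\Lambda/\epsilon^2)$ trees of depth $\ell$ with independent coins, divided into $O(\log m)$ equal blocks. Its estimate $\hat q_\ell(x)$ is the median of the block averages of $Y(x)$.

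Each group supplies one more hot set to the next. Let $H_j^{(t)}$ be the $j$-th hot set after update $t$, where $H_0^{(t)}=H_j^{(0)}=\{\rho\}$. We set
$$H_{\ell+1}^{(t)}=H_{\ell+1}^{(t-1)}\cup H_\ell^{(t)}\cup\{x:\hat q_\ell(x)\ge\tfrac32K^{-\ell-1}\}.\tag{3}$$
Thus the hot sets used by a group do not depend on its own coins.

### 4.3 Supporting queries

For a vertex $x\neq\rho$, let $\ell<J$ be largest with $x\notin H_\ell$. The index stores $\hat q_\ell(x)/\gamma$ as its estimate.

For a set $S$, let $\ell<J$ be largest with $S\cap H_\ell=\emptyset$. In group $\ell$, run one extra stage that adds a new vertex $x_S$, with an edge of probability one to each member of $S$. The hot sets are unchanged. Return $\hat q_\ell(x_S)/\gamma$ and undo the stage, including its effect on the backgrounds. Note that $q(x_S)=q(S)$.

### 4.4 Supporting dynamic update operations

Write $t=2^{k_1}+\dots+2^{k_L}$ with $k_1>\dots>k_L$, and let $t_d$ be the sum of the first $d$ terms. After update $t$, every tree is a sketch tree for the chain of graphs at times $t_1,\dots,t_L$, with $H_{j,d}=H_j^{(t_d)}$. Algorithm 2 preserves this invariant.

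```
Algorithm 2  Update number t
  let 2^k be the largest power of two that divides t
  for ℓ = 0, ..., J − 1
     for each tree of group ℓ
        undo the last k stages of its sketches and guards
        extend its backgrounds to the current graph and hot sets
        run one new stage for updates t − 2^k + 1, ..., t
     refresh the estimates whose counters changed, and apply (3)
```

A stage is run level by level. Within a level, the guards run first, in increasing order of their round, and then the sketches run. Coins are tossed when first needed, and undoing a stage forgets the coins that it tossed. A background depends only on its coins, the current graph and the current hot set, so updates never undo it.

Consequently, given the hot sets, each tree has exactly the distribution of Section 4.1 at each fixed time. Section 5.2 explains how a stage is run without copying initial sets or barriers.

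## 5. THEORETICAL ANALYSIS

We first prove that the estimates are accurate, and then bound the running time.

### 5.1 Correctness

#### 5.1.1 Two auxiliary lemmas

The first lemma shows that a vertex of small influence is unlikely to reach any vertex of large influence.

**Lemma 5.1.** *For every vertex $x$, vertex set $H$ and $\lambda>0$,*
$$\Pr[x\rightsquigarrow H]\le\lambda q(x)+\sum_{a\in H}e^{-\lambda q(a)}.$$

*Proof.* Explore forward from $x$, testing one edge at a time. Given the tests so far, let $M$ be the probability of $x\rightsquigarrow\rho$, and let $M^a$ be the probability of $\{x,a\}\rightsquigarrow\rho$. Put
$$\Psi=1-e^{-\lambda M}+\sum_{a\in H}e^{-\lambda M^a}\ \ge 0 .$$
If the exploration reaches $a\in H$, then $M^a=M$ and $\Psi\ge1$. Stop when $\Psi\ge1$ or when the exploration ends.

Suppose that the next edge has probability $p$ and outcome $\xi\in\{0,1\}$. Then $M$ changes by $(\xi-p)I$ and $M^a$ changes by $(\xi-p)I^a$, where $I$ and $I^a$ are the conditional probabilities that the edge is pivotal for the two events. The tail of the edge is already reachable from $x$. So if the edge is pivotal for $\{x,a\}\rightsquigarrow\rho$, it is pivotal for $x\rightsquigarrow\rho$. Hence $0\le I^a\le I$.

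The function $\psi(z)=\mathbb E e^{-z(\xi-p)}-1$ is convex with $\psi(0)=\psi'(0)=0$, so it is nonnegative and nondecreasing for $z\ge0$. The expected change of $\Psi$ is
$$\sum_ae^{-\lambda M^a}\psi(\lambda I^a)-e^{-\lambda M}\psi(\lambda I)\le\psi(\lambda I)(\Psi-1)\le0 .$$
Thus the stopped process is a nonnegative supermartingale. It reaches $1$ with probability at most its initial value, which is at most the stated bound. □

The second lemma views several searches as one. Consider finitely many searches, possibly including backgrounds, with fixed initial sets and independent coins. They run stage by stage in a fixed order, and a barrier may depend on what the other searches have already done. Let $U_e$ be the union of their sets after stage $e$.

A vertex that lies in some initial set is given one such search, chosen in advance, as its *owner*. Any other vertex is owned by the first search that contains it. The *merged coins* $\eta$ give each edge the coin of the owner of its head, or a fresh coin if the head has no owner.

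**Lemma 5.2.** *The merged coins have the law of ordinary coins. Suppose moreover that all the barriers in stage $e$ lie in $B_e\cup U_e$. Let $wv\in G_e$ be live under $\eta$, with $v\in U_e$. If the owner of $v$ runs stage $e$ and $wv$ is not spent for it, then $w\in U_e\cup B_e$.*

*Proof.* A search looks at the coin of an edge only after it contains the head. So when $v$ gets its owner, none of the owner's coins on edges into $v$ has been examined. Selecting unexamined blocks of coins in this way yields independent coins. For the second claim, the owner has completed stage $e$, so $w$ lies in its set or in its barrier. □

#### 5.1.2 One stage of one sketch

Fix the specification of a sketch $X$ of level $j<\ell$, one of its stages $d$, and a vertex $x$. We use the notation of Section 4.1 and work in the complete tree. Put
$$h=\Pr[x\in X_L],\qquad \pi=\Pr[x\rightsquigarrow H_L\text{ in }G_L].$$

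Let $\mathcal H_i^-$ and $\mathcal H_i$ be the histories of $X$ up to the start and the end of round $i$. If there is no round $i$, both are the history up to the end of stage $d$, and the five kinds of probabilities defined next are zero. A bar on a quantity with index $i$ denotes its conditional expectation given $\mathcal H_i$.

Let $r_i$, $s_i$ and $g_i^\alpha$ be the probabilities that a replay, a shadow and the guard $F_i^\alpha$ of round $i$ contain $x$ after stage $L$. Each probability is over the coins of that search alone. By symmetry, $\bar g^\alpha_i$ does not depend on $\alpha$, and we write $\bar g_i$.

Given $\mathcal H_i^-$, the sets $\Gamma_i^\alpha$ are independent of round $i$. A replay repeats that round and then behaves as a shadow. Therefore
$$r_i=\mathbb E\big[s_i\mid\mathcal H_i^-,\text{ the backgrounds, the guards of rounds before }i\big].\tag{4}$$

We compare these searches with two that exist only in the analysis.

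- The *cold continuation* runs $X$ after stage $d$ with barriers $B_e\cup H_e$. The vertices of $P_i$ have color $i$. In each stage the colors take turns, each exhausting the available edges whose heads have that color. An entering vertex takes the color of the head. Let $f_i$ be the probability that $x$ ends with color $i$, given the history of $X$ through stage $d$.
- The search $O_i$ starts as a shadow of round $i$, but has the smaller barriers $B_e\cup H_e\cup A_{i-1}$. Let $o_i$ be the probability, given $\mathcal H_i$, that it finally contains $x$.

Monotonicity gives $s_i\le g_i^\alpha\le o_i$ and $f_i\le o_i$. We also have
$$\mathbb E\sum_if_i\le h,\qquad\mathbb E\Big[\sum_{k\ge i}f_k\ \Big|\ \mathcal H_i^-\Big]\le\pi\quad(i\ge1).\tag{5}$$
The first inequality holds because the colors are disjoint and the cold continuation has larger barriers than $X$. For the second, a vertex of color $k\ge i$ reaches $u_k\in H_L$ along edges that are tested after round $i$ starts.

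The next lemma says that the guards block enough.

**Lemma 5.3.** *For every $i$, we have $\bar s_i\le\bar g_i\le\bar f_i$.*

*Proof.* Only the second inequality needs proof. Condition on $\mathcal H_i$. Let $\eta$ be the merged coins of $C^1,F^1_0,\dots,F^1_{i-1}$, where $F^1_k$ owns $P_k$. The union of these searches is $\Gamma_e:=\Gamma^1_{i,e}$. Let $\omega$ be the coins of $F^1_i$, which are independent of $\eta$.

Run the rest of stage $d$ and the cold continuation as follows. Tests between rounds use fresh coins, tests whose head has color $i$ use $\omega$, and all other tests use $\eta$. No edge is tested twice, so this process has the correct law.

We claim that after each stage $e\ge d$, every vertex with a color other than $i$ lies in $\Gamma_e$. This is true for $A_{i-1}$ and for the hot vertices $u_k$. Any other such vertex $w$ enters, from outside $B_e$, through an $\eta$-live edge $wv$, and $v\in\Gamma_e$ by induction. If $v\in A_{i-1}$, the edge is not in $G_d$. If $v\notin A_{i-1}$, no edge into $v$ is spent for its owner. In both cases Lemma 5.2 gives $w\in\Gamma_e$.

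Next we claim that every vertex of $F^1_{i,e}$ has color $i$ after stage $e$. This is true for $P_i$. Suppose that $w$ enters $F_i^1$ in stage $e$ through $wv$, where $v$ has color $i$. Then $w\notin B_e\cup\Gamma_e$, so $w$ is cold and has no other color. The edge is live under $\omega$, and it was not tested before stage $d+1$. So $w$ has color $i$ by the end of stage $e$. Taking $e=L$ proves the lemma. □

From here on, "the searches of level $j$" means its sketches and guards.

**Lemma 5.4.** *For any chain with at most $L$ stages, and any hot sets, valid or not, the expected number of searches of level $j$ that contain $x$ after stage $d$ is at most $2(2KL)^jq_d(x)$.*

*Proof.* Truncate the chain at $d$. By (4), (5) and Lemma 5.3, each of $\sum_ir_i$, $\sum_is_i$ and $\sum_ig_i^\alpha$ has expectation at most $h$. So a sketch that contains $x$ with probability $h$ spawns, in expectation, at most $2KLh$ sketches and $2Lh$ guards that contain $x$. At level $0$ we have $h=q_d(x)$, and the lemma follows by induction. □

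We now show that the guards do not block too much. Put $c_i=\pi+\sum_{k<i}\bar f_k$. By (5),
$$\mathbb E\sum_{k<i}\bar f_k\bar f_i\le\pi h,\qquad\mathbb E\sum_i\bar f_ic_i\le2\pi h,\tag{6}$$
where the first sum is over all pairs $k<i$.

**Lemma 5.5.** *If round $i$ exists, then*
$$\text{(a) }\sum_{k<i}f_k\le c_i,\qquad\text{(b) }o_i-\bar s_i\le2c_i,\qquad\text{(c) }o_i-\bar f_i\le2c_i .$$

*Proof.* A background finally contains $x$ with probability $\pi$. The guards of round $k$ do not depend on later rounds. So by Lemma 5.3, given $\mathcal H_i$ or any longer history of $X$,
$$\Pr[x\in\Gamma^\alpha_{i,L}]\le\pi+\sum_{k<i}\bar g_k\le c_i.\tag{7}$$

(a) Condition on the history through stage $d$. In the cold continuation, use the coins $\eta$ of Lemma 5.3 for heads of color less than $i$, and fresh coins otherwise. As in that proof, all vertices of color less than $i$ lie in $\Gamma^1_{i,L}$. Now apply (7).

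(b) Condition on $\mathcal H_i$. Merge the coins of one shadow of round $i$, both backgrounds, and all guards of earlier rounds. Let the shadow own $P_i$, and let $F_k^1$ own $P_k$ for $k<i$. Run $O_i$ with the merged coins. Its vertices lie outside $A_{i-1}$, so an edge that it tests is not spent for the owner of the head. By Lemma 5.2 and induction, $O_i$ stays within the union of the shadow, $\Gamma_i^1$ and $\Gamma^2_i$. By (7), $o_i\le\bar s_i+2c_i$.

(c) Condition on $\mathcal H_i$, and use the coins of $X$ for the rest of stage $d$, for the cold continuation and for $O_i$. This gives $O_i$ the correct law, since it tests no edge that $X$ has tested or spent by the end of round $i$. By the closure property in Section 3.4, $O_i$ stays within the cold continuation. By (a) and (5),
$$o_i\le\mathbb E\Big[\sum_kf_k\ \Big|\ \mathcal H_i\Big]\le c_i+\bar f_i+\pi\le \bar f_i+2c_i.\qquad\square$$

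#### 5.1.3 Mean and variance

Let $\mu(X)$ be the probability that $x$ *enters* $X$, given the specification of $X$. Define
$$Z(X)=\frac1K\Big(\sum_{X'\text{ replay spawned by }X}\mu(X')-\sum_{X'\text{ shadow spawned by }X}\mu(X')\Big).$$
Idle rounds contribute zero, so $Z(X)$ is the same in the stored tree and in the complete tree.

**Lemma 5.6.** *Fix the specification of a sketch $X$ of level $j<\ell$, and let $x\notin H_{j+1,L}$. Let $\mathcal C$ denote the coins of the backgrounds of level $j+1$. Then*
$$\mathbb E[Z(X)\mid\mathcal C]=\mu(X),\qquad\mathbb E\operatorname{Var}[Z(X)\mid\mathcal C]\le54L^2\pi h .$$

*Proof.* If $x$ is an initial vertex of $X$, then it lies in the initial set or the barrier of every search spawned by $X$, and $Z(X)=\mu(X)=0$. Assume otherwise.

The probability of entering a search is the probability of belonging to it, minus the indicator of its initial set. Since $x$ is none of the vertices $u_i$,
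$$Z(X)=\mathbf 1[x\in X_L]+\sum_d\sum_i(r_i-s_i),$$
where the inner sum refers to stage $d$. The formula for the mean follows from (4).

Let $b$ be the first stage of $X$. For $b-1\le d\le L$, let $v_d$ be the probability, given the history through stage $d$, that $X$ finally contains $x$ if its later barriers are enlarged to $B_e\cup H_e$. Then $v_{b-1}$ is a constant and $v_L=\mathbf 1[x\in X_L]$. In the notation of stage $d$, we have $v_d=\sum_if_i$ and $v_{d-1}=\mathbb E[o_0\mid\mathcal H_0^-]$. Hence
$$Z(X)-v_{b-1}=\sum_d\Big[(r_0-v_{d-1})+\sum_{i\ge1}r_i+\sum_{i\ge0}(f_i-s_i)\Big].\tag{8}$$
We bound the second moments of the three terms of one stage.

*First term.* We have $0\le v_{d-1}-r_0\le v_{d-1}$. By (4) and Lemma 5.5(b), this difference has conditional mean at most $2c_0=2\pi$ given $\mathcal H_0^-$. Its second moment is therefore at most $2\pi\,\mathbb Ev_{d-1}\le2\pi h$.

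*Second term.* Define $r_i^\alpha$ as in (4), with $g_i^\alpha$ in place of $s_i$. Then $r_i\le r_i^\alpha$, and $r_i^\alpha$ depends only on $\mathcal H_i^-$ and $\Gamma_i^\alpha$. Thus
$$\Big(\sum_{i\ge1}r_i\Big)^2\le2\sum_{i\ge1}r_i^1\sum_{k\ge i}r_k^2 ,$$
where the superscripts on the right are values of $\alpha$. Given $\mathcal H_i^-$, the inner sum is independent of $r_i^1$. Its conditional mean is at most $\pi$, by Lemma 5.3 and (5). Also $\mathbb E\sum_ir_i^1\le h$. So the second moment is at most $2\pi h$.

*Third term.* Its square is at most
$$\sum_i(f_i-s_i)^2+2\sum_{k<i}f_kf_i+2\sum_{k<i}s_ks_i .$$
Since $0\le f_i,s_i\le o_i$, we have
$$(f_i-s_i)^2\le f_i(o_i-s_i)+s_i(o_i-f_i).$$
Given $\mathcal H_i$, the value $o_i$ is fixed, $f_i$ depends only on the later tests of $X$, and $s_i$ depends only on backgrounds and guards. So $f_i$ and $s_i$ are conditionally independent. By Lemmas 5.3 and 5.5, the conditional mean of the right side is at most $4\bar f_ic_i$. By (6), the first sum has mean at most $8\pi h$.

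By Lemma 5.5(a) and (6), $\mathbb E\sum_{k<i}f_kf_i\le\mathbb E\sum_i\bar f_ic_i\le2\pi h$.

Finally, $s_ks_i\le g_k^1g_i^2$, and the two systems of guards are independent given the history of $X$. So $\mathbb E\sum_{k<i}s_ks_i\le\mathbb E\sum_{k<i}\bar f_k\bar f_i\le\pi h$. Altogether, the second moment of the third term is at most $14\pi h$.

There are at most $3L$ terms in (8). By Cauchy–Schwarz, $\mathbb E(Z(X)-v_{b-1})^2\le3L\cdot L\cdot18\pi h$. This also bounds the expected conditional variance. □

**Theorem 5.7.** *Consider a stored tree of depth $\ell<J$ on a chain with $L\le\log_2m+2$ stages. Suppose that $q_L(a)\ge K^{-j}$ for all $j\le\ell$ and $a\in H_{j,L}$. Let $x\notin H_{\ell,L}$ and $q=q_L(x)\ge q_{\min}$. Then*
$$\mathbb EY(x)=q,\qquad\operatorname{Var}Y(x)=\tilde O(\Lambda)\cdot\max(q,K^{-\ell-1})^2 .$$

*Proof.* Let $\mathcal G_j$ consist of the coins of the sketches of levels less than $j$, and of the guards and backgrounds of levels at most $j$. It determines the specifications of the sketches of level $j$. Put
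$$W_j=K^{-j}\sum_{X\text{ sketch of level }j}\operatorname{sign}(X)\,\mu(X).$$
Then $W_0=q$, $W_\ell=\mathbb E[Y(x)\mid\mathcal G_\ell]$, and
$$W_{j+1}=K^{-j}\sum_{X\text{ sketch of level }j}\operatorname{sign}(X)\,Z(X).$$
By Lemma 5.6, the sequence $W_0,\dots,W_\ell,Y(x)$ is a martingale. This gives the mean.

Let $\pi_j=\Pr[x\rightsquigarrow H_{j,L}\text{ in }G_L]$. Given $\mathcal G_j$ and the backgrounds of level $j+1$, the variables $Z(X)$ of level $j$ are independent. By Lemmas 5.4 and 5.6,
$$\mathbb E(W_{j+1}-W_j)^2\le K^{-2j}\cdot54L^2\pi_{j+1}\cdot2(2KL)^jq .$$
Lemma 5.1 with $\lambda=K^{j+1}\ln(N/q)$ gives $\pi_{j+1}=O(K^{j+1}q\log m)$. So the right side is $\tilde O(\Lambda)q^2$.

The sketches of level $\ell$ are independent given $\mathcal G_\ell$. Hence
$$\mathbb E(Y(x)-W_\ell)^2\le K^{-2\ell}\cdot2(2KL)^\ell q\le2\Lambda\,qK^{-\ell-1}.$$
Adding the $\ell+1$ increments proves the theorem. □

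**Theorem 5.8.** *Under the assumptions of Theorem 1.1, with probability at least $1-m^{-c}$ the hot sets are valid at all times and all stored estimates have relative error at most $\epsilon$. Each set query has relative error at most $\epsilon$ with probability at least $1-m^{-c}$.*

*Proof.* We use induction on $\ell$. Condition on the coins of the groups before $\ell$, and suppose that $H_0,\dots,H_\ell$ are valid at all times. The trees of group $\ell$ are then independent. Apply Theorem 5.7 and Chebyshev's inequality to each block, and a Chernoff bound to the median. For a fixed time and a fixed $x\notin H_\ell$,
$$|\hat q_\ell(x)-q(x)|\le\tfrac\epsilon2\max(q(x),K^{-\ell-1})\tag{9}$$
fails with probability at most $m^{-c'}$, where the constant $c'$ is as large as we like. Take a union bound over vertices and times.

Put $\theta=K^{-\ell-1}$. Since $\epsilon\le1/2$, inequality (9) gives $\hat q_\ell(x)\ge\frac32\theta$ when $q(x)\ge2\theta$, and $\hat q_\ell(x)<\frac32\theta$ when $q(x)<\theta$. The values $q(x)$ never decrease. So rule (3) keeps $H_{\ell+1}$ valid, which completes the induction.

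In particular, $H_J$ contains every vertex that has arrived. The group $\ell$ used for a vertex $x$ therefore satisfies $x\in H_{\ell+1}$. Thus $q(x)\ge K^{-\ell-1}$, and (9) is a relative error bound.

For a set $S$, apply (9) to $x_S$, with a union bound over all $\ell$ such that $S\cap H_\ell=\emptyset$. For the largest such $\ell$, the set $S$ meets $H_{\ell+1}$, so $q(x_S)\ge K^{-\ell-1}$. Section 3.3 converts these bounds into bounds on $\sigma$. □

### 5.2 Time complexity

Lemma 5.4 bounds the size of a tree. Since stages are undone and rerun, we need more: the work in a stage must be bounded by the *increase* of $q$ in that stage. This is not automatic, because a partial search can discover a vertex long after a full search would have found it.

**Lemma 5.9.** *For any chain with at most $L$ stages and any hot sets, the expected number of searches of level $j$ that $x$ enters in stage $d$ is at most $4(2KL)^j\delta$, where $\delta=q_d(x)-q_{d-1}(x)$.*

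*Proof.* It suffices to consider the complete tree. At level $0$ the expectation is $\delta$. For $j\ge1$, call a search *old* if it was spawned before stage $d$. We show that old searches contribute at most $2(2KL)^j\delta$.

This is enough. The only other searches that run in stage $d$ are the replays spawned in that stage. They repeat the rounds of their parents, so they contribute at most $K$ times the expectation for level $j-1$. By induction, this is at most $2(2KL)^j\delta$.

*Ancestry.* Identify a search by its address, which lists the stage, round, type and copy number at each level, and attach coins to addresses. Let $X$ be an old search, with barrier $B_d$ in stage $d$. Put $U=X_{d-1}\cup B_d$. The *ancestry* of $X$ consists of:

- $X$ itself, through stage $d-1$;
- the backgrounds and guards that occur in its barrier, through stage $d$;
- each ancestor of $X$, up to the start of the round that spawned the next search in the line if that search is a replay, and up to the end of that round otherwise.

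The ancestry can be run on its own, and it determines $U$. Since $X$ is old, $B_d$ is exactly the union of the listed backgrounds and guards. The sets and barriers of all members of the ancestry lie in $U$. In particular, $\rho\in U$.

We claim that every edge $wv\in G_{d-1}$ with $v\in U$ and $w\notin U$ is tested in the ancestry. The head $v$ belongs to $X_{d-1}$, to a guard or to a background. The tail is outside the barrier of that search, so the search has tested the edge or the edge is spent for it. In the second case, the edge was tested by the parent of the search, within the listed part of its run, or is spent for the parent. For a replay this is the definition. For a shadow or a guard it holds because the spawning round ended while $w$ was cold and outside the set and barrier of the parent. No edge is spent at level $0$, so the claim follows by induction.

*Conditioning on the old cascade.* Suppose that $x$ enters $X$ in stage $d$. Then $x\notin U$. Let $\varphi$ be the set of vertices reachable from $x$, without visiting $U$, along edges of $G_{d-1}$ that are live under the coins of $X$. Fix an address and a value of $\varphi$, with $\rho\notin\varphi$. Let $\mathcal E$ be the event that the search at this address exists, that $x$ enters it in stage $d$, and that $\varphi$ has this value.

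Call an edge of $G_{d-1}$ *inner* if both its ends are in $\varphi$, and *outgoing* if only its tail is. Form a modified chain by deleting the outgoing edges and giving the inner edges probability one. Run the complete tree on this chain, with the same hot sets and the same coins on all other edges. Let $\mathcal E'$ be the event that the search at our address exists in this tree and contains $x$ after stage $d$.

We show that $\mathcal E$ implies $\mathcal E'$. On $\mathcal E$, the ancestry contains no vertex of $\varphi$. So it tests no inner edge, and all its tests of outgoing edges fail. Since edges are tested in a fixed order, the ancestry evolves in the same way in both chains.

Consider the path from $x$ to $X_{d-1}$ along which $x$ enters, and the last edge on which it leaves $\varphi$. This edge is not outgoing, for the following reasons.

- An outgoing edge with head outside $U$ is dead for $X$, by the definition of $\varphi$.
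- An outgoing edge with head in $X_{d-1}$ was tested or spent before stage $d$.
- A vertex of $B_d\setminus X_{d-1}$ never enters $X$.

So the tail of this edge also enters in the modified chain. The vertex $x$ then follows along inner edges. Hence $\mathcal E'$ holds.

Now fix the coins of all searches on the edges that are neither inner nor outgoing. They determine $\mathcal E'$. They also determine the run of the ancestry in which every outgoing edge is declared dead, up to the first moment at which it contains a vertex of $\varphi$. On $\mathcal E$ there is no such moment, and this is the actual run.

If $\mathcal E$ is possible with the fixed coins, this run designates one coin for each outgoing edge. If the head is outside $U$, it is the coin of $X$. Otherwise it is the coin of the first member of the ancestry to test the edge, which exists by the claim above. The event $\mathcal E$ requires all designated coins to be dead. It also requires the inner coins of $X$ to connect $x$ to all of $\varphi$. These requirements together have probability exactly $\Pr[\Phi=\varphi]$, where $\Phi$ is the set reachable from $x$ in $G_{d-1}$ under ordinary coins. Therefore
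$$\Pr[\mathcal E]\le\Pr[\Phi=\varphi]\,\Pr[\mathcal E'].$$

*Summation.* In stage $d$ of the modified chain, $x$ reaches $\rho$ with probability $\Pr[x\rightsquigarrow\rho\text{ in }G_d\mid\Phi=\varphi]$. Sum over the addresses of level $j$, applying Lemma 5.4 to the modified chain, and then sum over $\varphi$. The result is at most
$$2(2KL)^j\sum_{\varphi\not\ni\rho}\Pr[\Phi=\varphi]\,\Pr[x\rightsquigarrow\rho\text{ in }G_d\mid\Phi=\varphi]=2(2KL)^j\delta.\qquad\square$$

**Lemma 5.10.** *Suppose that the hot sets are valid. Apart from the backgrounds, stage $d$ of a stored tree of the index can be run, and later undone, in expected time*
$$\tilde O(\Lambda)\Big(1+|E(G_d)\setminus E(G_{d-1})|+\sum_{x:\,q_d(x)>0}(1+d^-(x))\,\frac{q_d(x)-q_{d-1}(x)}{q_d(x)}\Big).$$

*Proof.* *Representation.* We record each entry of a vertex into a search, with its stage, round and time stamp, and index these records both by vertex and by search. For each system of guards $F^\alpha_0,F^\alpha_1,\dots$, we also record the least index of a guard that each vertex has entered. Initial sets and barriers are represented by a pointer to the spawning round.

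To decide whether $w\in X\cup B_d$, walk up the ancestors of $X$ and consult these records, the backgrounds and the hot sets. This takes $\tilde O(1)$ time. All changes are logged, so undoing a stage costs no more than running it.

Each running search keeps a queue of edges to examine. The queue begins with its *starting edges*, which are those available at the start of the stage, and it receives the in-edges of each vertex that enters. Searches without starting edges do no work. In the stored tree, the number of spawned searches is $O(K)$ times the number of tests. It remains to count the entries and to find the starting edges.

*Entries.* If $x$ enters a search of level $j$, then $x\notin H_{j,d}$, so $K^j\le2/q_d(x)$. By Lemma 5.9, the expected number of such entries is at most $8(2L)^j(q_d(x)-q_{d-1}(x))/q_d(x)$. We charge $\tilde O(K)(1+d^-(x))$ to each. This includes the starting edges of the $K$ replays spawned if $x$ is one of the vertices $u_i$.

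*Starting edges of old searches.* These are new edges $wv$, and at level $j$ they have $w\notin H_{j,d}$. By (1) and (2), $q_d(v)<4K^{-j}$. By Lemma 5.4, at most $8(2L)^j$ searches of level $j$ contain $v$ after stage $d$, in expectation.

We list the old ones level by level, which is possible because the hot sets are nested. A search contains $v$ only if $v$ entered it, which is recorded, or if it inherited $v$ from a parent that contains $v$. In the second case it was spawned by a round $0$ or by the round in which $v$ entered the parent. So each such parent gives $O(KL)$ candidates.

*Starting edges of new replays of round $0$.* Such a replay takes those starting edges of its parent that have cold tails. Suppose that the parent has level $j$ and was itself spawned in stage $d$ from a vertex $u_i\in H_{j,d}$. By (1), every in-neighbor $w$ of $u_i$ has $q_d(w)\ge K^{-j}/2\ge2K^{-j-1}$, and so lies in $H_{j+1,d}$. Then round $0$ of the parent is idle, and its replays are not stored.

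Hence the starting edges of stored replays of round $0$ are always new edges. Their number was bounded above by Lemma 5.4. Summing over the levels proves the lemma. □

**Proof of Theorem 1.1.** Accuracy is Theorem 5.8. For the update time, consider one tree, and condition on the hot sets that it uses. Suppose first that they are valid at all times. Each background only grows, so it costs $\tilde O(N)$ in total.

For each $k$, the stages of length $2^k$ run by Algorithm 2 cover disjoint intervals of updates. They contain at most $N$ new edges in total. Fix a vertex $x$, and sum the ratio in Lemma 5.10 over these intervals. The interval in which $x$ arrives contributes at most $1$. Every later interval contributes at most the increase of $\ln q(x)$ during it. So the sum is at most $1+\ln(1/q_{\min})=O(\log m)$.

There are $O(\log m)$ values of $k$, and the in-degrees sum to at most $N$. So the tree costs $\tilde O(\Lambda N)$ in expectation. A change of one counter causes $\tilde O(1)$ work on the medians, hot sets and stored estimates. The index has $\tilde O(\Lambda/\epsilon^2)$ trees, which gives a total of $\tilde O(\Lambda^2m/\epsilon^2)$.

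In a set query, every $s\in S$ has $q(s)<2K^{-\ell}$, and $x_S$ has no in-edges. The count of starting edges in Lemma 5.10 therefore gives expected time $\tilde O(\Lambda|S|)$ per tree. Summing over all groups $\ell$ with $S\cap H_\ell=\emptyset$, which include the group actually used, gives $\tilde O(\Lambda^2|S|/\epsilon^2)$.

Finally, the hot sets are invalid with probability at most $m^{-c'}$, for a constant $c'$ of our choice. Lemma 5.4 holds for arbitrary hot sets, and every search contains a vertex. So even in that case a tree has $m^{O(1)}$ searches in expectation, and it takes expected time $m^{O(1)}$, with an exponent independent of $c'$. This contribution is negligible for large $c'$. Since $\tilde O(\Lambda^2)=2^{O(\sqrt{\log m\log\log m})}$, the theorem follows. □

## 6. CONCLUSIONS

We have shown that in a growing independent cascade network, with updates that do not depend on the index, the influence of every vertex can be tracked with fixed relative error in almost linear expected total time. The same index answers queries for arbitrary seed sets.

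The result is asymptotic, and we have not implemented the index. The factor $m^{o(1)}$ comes from the loss of $2L$ per level in Lemma 5.4, and it is open whether the update time can be made polylogarithmic. We also leave open networks that only shrink, and updates chosen in response to the answers of the index.
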